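# PRIORITIES HURT: NEARLY TIGHT FLOW-CUT GAPS IN GROWING NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a priority multicommodity flow, an undirected network gains edges over time, and each request may use only the edges present when it arrives. Antoniadis et al. introduced these flows to analyze online energy efficient routing. For $n$ vertices and $k$ requests they bounded the flow-cut gap by $O(\log k\log n\log\log k)$, and left open how far this can be improved. The best lower bound was the $\Omega(\log k)$ known for static networks.

We prove a lower bound of $\Omega(\log k\log n)$ for $\log^2 n\le k\le n$. It follows from an exact direct-sum theorem: on networks of unrestricted size, the worst gap for $T$ batches of requests is $T$ times the worst gap for one batch. In particular, the worst gap as a function of $k$ alone is exactly $k$.

For $\log^2 n\le k\le n$ we prove two further bounds. First, the cut condition can hold at all times while every priority routing has congestion $\Omega(\log^2k\log n/\log\log k)$. This is tight up to a factor $O((\log\log k)^2)$. Second, the requests seen so far can be routable at all times while every priority routing has congestion $\Omega(\log^{3/2}k\log n/(\log\log k)^{5/2})$. So never rerouting a circuit can cost a factor of nearly $\log^{5/2}n$, even when the future is known.

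**Key words.** multicommodity flow, flow-cut gap, priorities, virtual circuit routing, graph lifts

**AMS subject classifications.** 68Q25, 05C21

## 1. Introduction

A virtual circuit keeps its route once it is set up. If links are switched on as traffic grows, old circuits therefore cannot benefit from new links. Antoniadis et al. [1] met this difficulty when analyzing their online algorithm for energy efficient routing. They could show that the links switched on so far have enough capacity across every cut. To turn this into a routing they developed a theory of *priority* flows and cuts, at a loss of about three logarithmic factors. In this paper we show that this theory needs all three.

**Priority Multicommodity Flow.** An instance consists of undirected capacitated graphs $G(1)\subseteq\cdots\subseteq G(T)$ on a common set of $n$ vertices, and $k$ requests $(s_i,t_i,d_i)$ divided into $T$ batches. A *priority flow* of value $\gamma$ sends $\gamma d_i$ units between $s_i$ and $t_i$ for every $i$, fractionally and within the shared capacities. Requests of batch $j$ may use only $G(j)$. We compare four quantities.

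- The *flow value* $\gamma$ is the largest value of a priority flow. Thus $1/\gamma$ is the least congestion at which the full demands can be routed.
- The *sparsest priority cut* $\Phi$ is the minimum, over edge sets $Q$, of the capacity of $Q$ divided by the demand it priority separates. A request of batch $j$ is *priority separated* if its endpoints are disconnected in $G(j)\setminus Q$.
- The *prefix sparsity* $\Psi$ is the minimum, over $j$ and vertex sets $S$, of the capacity of $\delta_{G(j)}(S)$ divided by the demand of batches $1,\dots,j$ crossing $S$.
- The *rerouting value* $\Lambda$ is the minimum, over $j$, of the maximum concurrent flow of batches $1,\dots,j$ when all of them may use $G(j)$.

The first three are defined in [1]. Clearly $\gamma\le\Phi\le\Psi$ and $\gamma\le\Lambda\le\Psi$. Theorems 4.4 and 4.9 of [1] state that

$$\Psi/\Phi=O(\log k),\qquad \Phi/\gamma=O(\log k\,\log n\,\log\log k). \tag{1.1}$$

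That paper shows that the first bound is tight. In its Section 4.2 it poses the problem of improving the second bound or finding a better lower bound.

### 1.1. Our Results

We present three results, beginning with the priority flow-cut gap. Call an instance *static* if $T=1$. Let $g(\kappa)$ be the supremum of $\Psi/\gamma$ over static instances with at most $\kappa$ requests. Then $g(1)=1$, and $g(\kappa)=\Theta(\log\kappa)$ [3, 10, 11].

**THEOREM 1.1.**

*(a) Over instances with $T$ batches of at most $\kappa$ requests each, on any number of vertices, the supremum of $\Phi/\gamma$ is exactly $T\cdot g(\kappa)$. In particular, over instances with $k$ requests it is exactly $k$.*

*(b) For large $n$ and $\log^2n\le k\le n$, there is an instance with at most $n$ vertices and $k$ requests in which $\Phi/\gamma=\Omega(\log k\log n)$.*

So in this range the second bound in (1.1) can be improved by at most a factor $O(\log\log k)$. Moreover, unlike the static gap, the priority gap has no polylogarithmic bound in terms of $k$ alone. As a by-product, we show that monotone embeddings of a decreasing sequence of pseudometrics into ultrametrics can require stretch $\Omega(\log^2n)$ (Corollary 3.3).

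The analysis in [1] uses only the product of the two bounds in (1.1). One might hope that a direct argument would lose less. Our second result rules this out, up to a factor $O((\log\log k)^2)$.

**THEOREM 1.2.** *For large $n$ and $\log^2n\le k\le n$, there is an instance with at most $n$ vertices and $k$ requests in which $\Psi\ge1$ and*
$$1/\gamma=\Omega\!\left(\frac{\log^2k\,\log n}{\log\log k}\right).$$

Converting prefix sparsity into a routing accounts for the term $3\alpha$ in the competitive ratio $\tilde O(\log^{3\alpha+1}k)$ of [1], where $\alpha$ is the exponent of the dynamic power. Theorem 1.2 shows that no better general conversion can reduce this term. It is not a lower bound on the competitive ratio itself, since our networks need not be ones that the algorithm would build.

Our third result concerns a stronger hypothesis: at all times there is an actual routing of the requests seen so far. The ratio $\Lambda/\gamma$ is then the price of never rerouting. The example in [1, Section 4.1] shows that it can be $\Omega(\log k)$. Since the static flow-cut gap no longer enters, it is natural to expect an upper bound one logarithmic factor below Theorem 1.2. This is false.

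**THEOREM 1.3.** *For large $n$ and $\log^2n\le k\le n$, there is an instance with at most $n$ vertices and $k$ requests in which $\Lambda\ge1$ and*
$$1/\gamma=\Omega\!\left(\frac{\log^{3/2}k\,\log n}{(\log\log k)^{5/2}}\right).$$

In a fixed network, by contrast, even an online algorithm that never reroutes loses only $O(\log n)$ [2]. We do not know whether Theorem 1.3 is tight. For $k=n$ the bounds are as follows.

| Ratio | Previous lower bound | This paper | Upper bound [1] |
|---|---|---|---|
| $\Phi/\gamma$ | $\log n$ | $\log^2n$ | $\log^2n\,\log\log n$ |
| $\Psi/\gamma$ | $\log n$ | $\log^3n/\log\log n$ | $\log^3n\,\log\log n$ |
| $\Lambda/\gamma$ | $\log n$ | $(\log n/\log\log n)^{5/2}$ | $\log^3n\,\log\log n$ |

### 1.2. Our Techniques

In each construction all batches are forced onto one set of edges, so their loads add up. The task is to fit many batches into a small network without creating a sparse cut.

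For Theorem 1.1 we replace each edge of a static instance by a long path, called a *rail*. Each batch attaches new terminals to the rails at a finer spacing than the batch before. It then sees a rail as many short parallel edges. Every batch loads most of the rail. However, the demands grow geometrically, so a cut gains little from any batch except the last one that it blocks on that rail.

For Theorems 1.2 and 1.3 we also need many batches at a single spacing. After each batch we merge the endpoints of its requests, which removes that batch from all later prefixes. The merging must leave the next batch's endpoints far apart. A tower of 2-lifts of a high-girth expander achieves this for $\Omega(\log k)$ batches, each with a static gap of $\Omega(\log k)$.

In a tower every batch halves the graph, so there are only $O(\log k)$ batches. To pass this limit in Theorem 1.3 we use a variant of a lamplighter graph, in which each batch asks for one lamp to be toggled. We place $b^3$ lamps so that any short walk sees only $O(b^2)$ of them. The state of all the lamps can then be hashed to $O(b^2\log b)$ bits without bringing the endpoints of any request close together.

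### 1.3. Related Work

Plotkin and Tardos [14] removed the dependence on demand sizes from earlier bounds on the static gap. Theorem 1.1(a) shows that priorities allow no analogous bound in terms of $k$. Gaps approaching $k$ were known for *directed* multicut [15]. Shepherd and Vetta [16] proved polynomial hardness of approximation for unsplittable single-sink priority flows, whereas our bounds concern fractional flows.

Several of our ingredients have precedents.

- Alternating attachments appear in the work of Chuzhoy et al. [5] on priority Steiner tree. Gholami and Hajiaghayi [8] attach them to a single path at many scales and obtain logarithmic integrality gaps for network design.
- Debgupta, Skutella and Warode [6] give a directed two-commodity example in which one commodity uses a set of edges in series and the other uses them in parallel. Our rails iterate this effect in undirected graphs.
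- Merging the endpoints of earlier requests comes from the example in [1, Section 4.1].
- Towers of expanding 2-lifts are due to Bilu and Linial [4], and we use the version in [13]. Lamplighter graphs are classical; see [9].

## 2. Preliminaries

Logarithms have base 2 unless indicated. Capacities $u_e$ and demands are positive integers, and every request is connected in its own graph. In [1] all capacities are 1 and each batch has one request. We can pass to that format by using parallel edges and repeating graphs, without changing $\gamma,\Phi,\Psi$ or $\Lambda$.

In a static instance $\Phi=\Psi$. Indeed, apply the definition of $\Psi$ to each component of $G\setminus Q$ and add. Each edge of $Q$ is counted at most twice, and each separated request exactly twice.

**Duality.** Given lengths $z_e\ge0$, let $\mathrm{dist}_i$ be the distance between $s_i$ and $t_i$ in the graph of the batch of $i$. Then

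$$\gamma\sum_i d_i\,\mathrm{dist}_i\le\sum_e u_ez_e. \tag{2.1}$$

By linear programming duality, some $z$ satisfies $\sum_id_i\,\mathrm{dist}_i=1$ and $\sum_eu_ez_e=\gamma$. We call such lengths *optimal*.

**Expanders.** A *2-lift* of a graph replaces each vertex by two copies, and each edge by a perfect matching between the corresponding pairs. A connected $d$-regular bipartite graph is *Ramanujan* if its second largest adjacency eigenvalue is at most $2\sqrt{d-1}$.

**THEOREM 2.1** ([12]). *For every large $x$ there is a 102-regular bipartite Ramanujan graph with $\nu\in[x/2,x]$ vertices and girth at least $\log_{101}\nu$.*

These are the graphs $X^{101,q}$ of [12], with $q(q^2-1)$ vertices, for primes $q\equiv305\pmod{404}$. The range of sizes follows from the prime number theorem for arithmetic progressions.

**THEOREM 2.2** ([13]). *For $d\ge3$, every $d$-regular bipartite Ramanujan graph has a 2-lift that is bipartite Ramanujan.*

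By the standard eigenvalue bound, a 102-regular Ramanujan graph satisfies

$$|\delta(S)|\ge\tfrac12\big(102-2\sqrt{101}\big)\min(|S|,|\bar S|)\ge\min(|S|,|\bar S|). \tag{2.2}$$

**Rails.** All our instances use the following construction. Fix a loopless graph $X=(W,F)$, integers $r\ge3$ and $L\ge1$, and an interval of integers $I\subseteq\{1,\dots,r-1\}$.

For each $e\in F$ create a separate path on points $0,1,\dots,r^L$, called the *rail* of $e$. All rails are present from the start. For $0\le\ell\le L$, a *level-$\ell$ cell* is the subpath between two consecutive multiples of $r^{L-\ell}$. For each $v\in W$ and $1\le\ell\le L$ create a *hub* $v^\ell$, initially isolated. The number of vertices is

$$L|W|+|F|(r^L+1). \tag{2.3}$$

To *wire level $\ell$*, do the following in every level-$(\ell-1)$ cell of the rail of every edge $e=\{v,v'\}$. Number the endpoints of its $r$ level-$\ell$ cells by $0,\dots,r$. Among the points whose numbers lie in $I$, join the even ones to $v^\ell$ and the odd ones to $v'^\ell$.

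Every edge outside the rails is called *heavy*, and will have large capacity and length zero. A level-$\ell$ cell is *active* if both its endpoints are joined to level-$\ell$ hubs. We use two properties.

**(R1)** The rail of $\{v,v'\}$ has $h_\ell=(|I|-1)r^{\ell-1}$ active level-$\ell$ cells. Each is joined to $v^\ell$ at one end and to $v'^\ell$ at the other.

**(R2)** Suppose that only levels $1,\dots,\ell$ are wired. A simple path that leaves a hub for the rail of $e$ traverses a whole level-$\ell$ cell before it reaches the next hub. Both hubs are copies of endpoints of $e$.

Property (R2) holds because each rail point has at most one heavy edge, and all wired points are multiples of $r^{L-\ell}$.

## 3. Priority Flows and Priority Cuts

In this section we prove Theorem 1.1. Start with a static instance on $X=(W,F)$, with capacities $u_e$, requests $(s_i,t_i,d_i)$, flow value $\gamma_0$ and sparsity $\Psi_0$.

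**Construction.**

1. Build the rails with $L=T$ and $I=\{1,\dots,r-1\}$, so that $h_\ell=(r-2)r^{\ell-1}$. Each edge on the rail of $e$ has capacity $u_e$.
2. Let $G(\ell)$ be the graph with levels $1,\dots,\ell$ wired. Batch $\ell$ consists of the requests $(s_i^\ell,t_i^\ell,h_\ell d_i)$.
3. Give each heavy edge capacity $\lceil\Psi_0\rceil$ times the total demand of all batches.

### 3.1. Analysis

**LEMMA 3.1.** *The constructed instance has $\Phi\ge(1-1/r)\Psi_0$.*

*Proof.* A priority cut containing a heavy edge has sparsity at least $\Psi_0$. So let $Q$ consist of rail edges, with $q_e$ of them on the rail of $e$.

Let $F_\ell$ be the set of edges $\{v,v'\}\in F$ for which $v^\ell$ and $v'^\ell$ are disconnected in $G(\ell)\setminus Q$. By (R1), $q_e\ge h_\ell$ for every $e\in F_\ell$.

If $Q$ priority separates $(s_i^\ell,t_i^\ell)$, then every $s_i$–$t_i$ path in $X$ meets $F_\ell$. Since $\Phi=\Psi$ for static instances, the separated demand of batch $\ell$ is at most $h_\ell\,u(F_\ell)/\Psi_0$. The numbers $h_\ell$ grow by a factor $r$, so the total separated demand is at most

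$$\frac1{\Psi_0}\sum_{e\in F}u_e\sum_{\ell:\,h_\ell\le q_e}h_\ell\;\le\;\frac1{\Psi_0}\cdot\frac r{r-1}\sum_{e\in F}u_eq_e.$$

The last sum is the capacity of $Q$. ∎

**LEMMA 3.2.** *The constructed instance has $\gamma\le\gamma_0/\big((1-2/r)T\big)$.*

*Proof.* Let $z$ be optimal lengths for the static instance, with distances $\mathrm{dist}_i$. Give each edge on the rail of $e$ length $z_er^{-T}$. The right side of (2.1) is then $\gamma_0$.

Take a simple path from $s_i^\ell$ to $t_i^\ell$ in $G(\ell)$, and split it at its hubs. By (R2), a piece on the rail of $e$ has length at least $z_er^{-\ell}$. When we forget the levels of the hubs, this piece either crosses $e$ or stays at one endpoint of $e$. So the path has length at least $r^{-\ell}\mathrm{dist}_i$.

The sum on the left of (2.1) is therefore at least $\sum_\ell h_\ell r^{-\ell}=(1-2/r)T$. ∎

*Proof of Theorem 1.1.* The two lemmas give

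$$\Phi/\gamma\ge(1-1/r)(1-2/r)\,T\,\Psi_0/\gamma_0. \tag{3.1}$$

Letting $r\to\infty$ proves the lower bound in (a).

For the upper bound, take any instance with $T$ batches of at most $\kappa$ requests. Batch $j$ alone, in $G(j)$, is a static instance of sparsity at least $\Psi$. So it has a flow of value $\Psi/g(\kappa)$. Scale these $T$ flows by $1/T$ and add them. This shows that $\gamma\ge\Psi/(Tg(\kappa))\ge\Phi/(Tg(\kappa))$. The statement about $k$ requests is the case $T=k$, $\kappa=1$.

For (b), let $X$ be a graph from Theorem 2.1 with $\nu=\Theta(k^{1/5})$ vertices, with unit capacities and a unit demand between every pair. As for any bounded-degree expander, $\Psi_0/\gamma_0=\Omega(\log\nu)$ [10]. Take $r=3$ and $T=\lfloor\frac14\log_3n\rfloor$. Since $T\le\sqrt k$, there are at most $T\nu^2\le k$ requests. By (2.3) there are $O(n^{9/20})$ vertices. Now (3.1) gives $\Phi/\gamma=\Omega(\log k\log n)$. ∎

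### 3.2. Monotone Tree Embeddings

Every $n$-point metric embeds into a random dominating ultrametric with expected stretch $O(\log n)$ [7]. This cannot be done monotonically along a decreasing sequence, even one known in advance. Below, distinct points are allowed to be at distance zero.

**COROLLARY 3.3.** *There are pseudometrics $\mu_1\ge\cdots\ge\mu_T$ on at most $n$ points with the following property. If $\rho_1\ge\cdots\ge\rho_T$ is a random sequence of ultrametrics with $\rho_j\ge\mu_j$ and $\mathbb E\rho_j\le K\mu_j$ for all $j$, then $K=\Omega(\log^2n)$.*

*Proof.* Take the instance of Theorem 1.1(b) with $k=n$, and optimal lengths $z$. Let $\mu_j$ be the distance in $G(j)$, with infinite distances replaced by one sufficiently large constant.

If edge $e$ first appears in $G(j)$, let $y_e$ be the $\rho_j$-distance between its endpoints. Then $\mathbb Ey_e\le Kz_e$. For $\theta>0$ let $Q_\theta=\{e:y_e>\theta\}$. By monotonicity and the ultrametric inequality, vertices connected in $G(j)\setminus Q_\theta$ have $\rho_j$-distance at most $\theta$. Hence $Q_\theta$ priority separates every request with $\mathrm{dist}_i>\theta$, and

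$$u(Q_\theta)\ge\Phi\sum_{i:\,\mathrm{dist}_i>\theta}d_i.$$

Integrating over $\theta$ gives $\sum_eu_ey_e\ge\Phi$. Taking expectations gives $K\gamma\ge\Phi$. ∎

## 4. Many Batches at Each Scale

We now reduce Theorems 1.2 and 1.3 to constructions at a single distance scale. For a partition $\Pi$ of the vertices of $X$, let $X/\Pi$ be the multigraph obtained by contracting each class.

**DEFINITION 4.1** (Merge Sequence). *A merge sequence consists of a loopless unit-capacity graph $X=(W,F)$, successively coarser partitions $\Pi_1,\dots,\Pi_{M+1}$ of $W$, multisets of requests $R_1,\dots,R_M$, and an integer $\Delta\ge1$. The endpoints of every request in $R_j$ must*

1. *be at least $\Delta$ edges apart in $X/\Pi_j$, and*
2. *lie in the same class of $\Pi_{j+1}$.*

*The sequence is* cut-feasible *if each $R_j$ has sparsity at least 1 in $X/\Pi_j$. It is* flow-feasible *if each $R_j$ can be routed in $X/\Pi_j$. Its* size *is $|W|+|F|+\sum_j|R_j|$. Its* load *is*
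$$\lambda=\frac{\Delta}{|F|}\sum_jd(R_j),$$
*where $d(R_j)$ is the total demand of $R_j$.*

Merged hubs could serve as shortcuts for later levels. To prevent this, we wire only the middle third of each cell.

**LEMMA 4.2.** *Let $n$ be large and $\log^2n\le k\le n$. Suppose that a merge sequence has size at most $\sqrt k$, load $\lambda$, and $\Delta\le\log^2k$, and is cut-feasible or flow-feasible. Then there is an instance with at most $n$ vertices and $k$ requests in which*
$$1/\gamma=\Omega(\lambda\log n/\log\log k).$$
*It has $\Psi\ge1$ in the cut-feasible case, and $\Lambda\ge1$ in the flow-feasible case.*

*Proof.* Build unit-capacity rails for $X$ with

$$r=3\Delta,\qquad I=\{\Delta,\dots,2\Delta\},\qquad L=\lfloor\tfrac14\log_rn\rfloor=\Omega(\log n/\log\log k).$$

Then $h_\ell=r^\ell/3$. There are $L$ phases. Phase $\ell$ first wires level $\ell$, and then does the following for $j=1,\dots,M+1$.

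1. Join $v^\ell$ and $v'^\ell$ by a heavy edge whenever $v\ne v'$ lie in the same class of $\Pi_j$.
2. If $j\le M$, release batch $(\ell,j)$. It is the copy of $R_j$ on the level-$\ell$ hubs, with demands multiplied by $h_\ell$.

The capacity of each heavy edge is the total demand of all batches. There are at most $L\sqrt k\le k$ requests. By (2.3) there are $O(n^{3/4})$ vertices.

*Feasibility.* Consider the graph at the time of batch $(\ell,j)$. By condition 2, the endpoints of every request from an earlier batch are joined by a heavy edge.

Suppose that the sequence is cut-feasible, and consider a cut $\delta(S)$. If it contains a heavy edge, it has enough capacity. Otherwise it separates no earlier request, and the level-$\ell$ hubs in $S$ define a vertex set $S'$ of $X/\Pi_j$. By (R1), each edge of $\delta(S')$ contributes at least $h_\ell$ rail edges to $\delta(S)$. The demand crossing $S$ is at most $h_\ell|\delta(S')|$. Hence $\Psi\ge1$.

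Suppose that the sequence is flow-feasible. Route the earlier requests on their heavy edges. Multiply the routing of $R_j$ by $h_\ell$, and divide the flow on each edge equally among the $h_\ell$ active level-$\ell$ cells of its rail. Moves within a class use heavy edges. Each rail edge carries at most one unit. After all flow paths are made simple, no heavy edge carries more than the total demand. Hence $\Lambda\ge1$.

*Congestion.* Give each rail edge length $r^{-L}$, so that the right side of (2.1) is $|F|$. We claim that every simple path available to a request of batch $(\ell,j)$ has length at least $\Delta r^{-\ell}$.

Suppose first that the path visits a hub of an earlier level. Then it runs along a rail from a point wired at level $\ell$ to an endpoint of a level-$(\ell-1)$ cell. By the choice of $I$, this takes at least $\Delta$ level-$\ell$ cells, each of length $r^{-\ell}$.

Otherwise, split the path at its hubs. Each piece is a heavy edge within a class of $\Pi_j$, or a rail piece as in (R2). The pieces define a walk in $X/\Pi_j$, so by condition 1 there are at least $\Delta$ rail pieces. This proves the claim.

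The sum on the left of (2.1) is therefore at least

$$\sum_{\ell=1}^L\sum_{j=1}^Mh_\ell\,d(R_j)\,\Delta r^{-\ell}=\frac{L\lambda|F|}{3}.$$

It follows that $1/\gamma\ge L\lambda/3$. ∎

## 5. Priority Flows and Prefix Sparsity

Theorem 1.2 follows from Lemma 4.2 and the next lemma.

**LEMMA 5.1.** *For large $k$ there is a cut-feasible merge sequence of size at most $\sqrt k$, with $\Delta=O(\log k)$ and load $\Omega(\log^2k)$.*

*Proof.* Let $Y_0$ be a graph from Theorem 2.1 with $\nu=\Theta(k^{1/5})$ vertices. Put $\Delta=\lceil\log_{101}\nu\rceil$ and $M=\lfloor\log\nu\rfloor$. By Theorem 2.2 there are Ramanujan graphs $Y_1,\dots,Y_M$, each a 2-lift of the one before.

Let $X=Y_M$, and let $\Pi_j$ consist of the fibers of the projection $Y_M\to Y_{M+1-j}$. Then $X/\Pi_j$ is the graph $Y_{M+1-j}$ with every edge repeated $2^{j-1}$ times. For each vertex of $Y_{M-j}$, put into $R_j$ a request of demand $2^{j-1}$ between its two copies in $Y_{M+1-j}$, using arbitrary representatives in $X$. Condition 2 of Definition 4.1 is immediate.

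For condition 1, take a shortest path between the two copies. A lift is a bijection on the edges at each vertex. So the path projects to a nonempty walk in $Y_0$ that returns to its start and never immediately reverses an edge. Such a walk contains a cycle, and hence has at least $\Delta$ edges.

The requests of $R_j$ form a perfect matching of $Y_{M+1-j}$. A set $S$ therefore separates at most $\min(|S|,|\bar S|)$ of them. Demands and edge multiplicities both equal $2^{j-1}$, so (2.2) gives cut-feasibility.

Finally, $|W|=2^M\nu\le\nu^2$ and $|F|=51|W|$, and there are fewer than $|W|$ requests. The size is at most $53\nu^2\le\sqrt k$. Each $R_j$ has total demand $|W|/2$, so the load is $\Delta M/102=\Omega(\log^2k)$. ∎

**Dynamic power.** The loss is not confined to a few edges. The proof of Lemma 4.2 shows that any priority routing of the full demands puts an *average* of at least $L\lambda/3$ units on the rail edges. Set $c_e=1$ on rail edges and $c_e=0$ on heavy edges, and take $k=n$. By convexity, for fixed $\alpha\ge1$ the edge flows $f_e$ of any such routing satisfy

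$$\sum_ec_ef_e^\alpha=\Omega\!\left(\frac{\log^{3\alpha}k}{(\log\log k)^\alpha}\right)\sum_ec_eu_e^\alpha .$$

So the obstruction also applies to the dynamic power objective of [1].

## 6. The Price of Never Rerouting

In this section we prove Theorem 1.3 by constructing a flow-feasible merge sequence. Let $b$ be a large integer, and put

$$D=b^2,\qquad \Delta=M=b^3.$$

### 6.1. Heights and Lamps

By Theorem 2.1 there is a 102-regular graph $B$ of girth greater than $D$, with $\nu$ vertices, where $101^{D+1}\le\nu\le2\cdot101^{D+1}$.

We view an orientation of $B$ as a function on ordered adjacent pairs, with value $+1$ along an arc and $-1$ against it. Its value on a walk is the sum over the steps. We need $D$ orientations, each of which can carry much flow, such that no walk moves quickly along many of them at once.

**LEMMA 6.1.** *There are orientations $\omega_1,\dots,\omega_D$ of $B$ such that*

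*(a) each $\omega_c$ contains edge-disjoint directed cycles that cover at least a quarter of the edges;*

*(b) every walk $P$ with at most $D$ edges satisfies $\sum_c|\omega_c(P)|\le5b^3$.*

*Proof.* Choose all directions independently and uniformly.

For (a), delete directed cycles from $\omega_c$ until none is left. Suppose that more than three quarters of the $51\nu$ edges remain. They extend to an acyclic orientation of $B$ that agrees with $\omega_c$ on more than three quarters of the edges. For a fixed orientation, Hoeffding's inequality bounds the probability of such agreement by $e^{-51\nu/8}$.

An acyclic orientation is determined by its out-degrees. Indeed, two distinct orientations with equal out-degrees differ on a nonempty Eulerian subgraph, which contains a directed cycle. So there are at most $103^\nu\le e^{5\nu}$ acyclic orientations. Hence (a) fails with probability at most $De^{-\nu}$.

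For (b), cancelling immediate reversals does not change $\omega_c(P)$. Since the girth exceeds $D$, it is enough to consider simple paths. At most $2\nu\cdot101^D\le404\cdot101^{2D}$ of these have between 1 and $D$ edges.

Fix such a path $P$ and signs $\eta\in\{\pm1\}^D$. Then $\sum_c\eta_c\omega_c(P)$ is a sum of at most $D^2$ independent signs. It exceeds $5b^3=5D^{3/2}$ with probability at most $e^{-25D/2}$. Since $2\cdot101^2<e^{10}$, a union bound over $P$ and $\eta$ shows that (b) fails with probability at most $404e^{-5D/2}$.

For large $b$ the two failure probabilities sum to less than 1. ∎

Write $\omega=(\omega_1,\dots,\omega_D)$. The *height graph* $H$ has vertices $(y,h)\in V(B)\times\mathbb Z_{2\Delta}^D$. For each edge $yy'$ of $B$ and each $h$, it has an edge between $(y,h)$ and $(y',h+\omega(y,y'))$.

A *lamp* is a pair $(c,a)$ with $1\le c\le D$ and $0\le a<b$, so there are $M$ lamps. The *lower layer* of this lamp consists of the vertices with $h_c=aD$. Its *upper layer* consists of those with $h_c=aD+\Delta$. A walk *sees* the lamp if it visits either layer.

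**LEMMA 6.2.** *A walk in $H$ with at most $\Delta$ edges sees at most $7D$ lamps.*

*Proof.* Split the walk into at most $b$ pieces $P_1,P_2,\dots$, each with at most $D$ edges. Follow each coordinate $h_c$ as an integer, without reducing it modulo $2\Delta$. Every vertex of the walk is within $D/2$ steps of an endpoint of a piece. So the values of $h_c$ lie in an interval of length

$$\sigma_c\le D+\sum_p|\omega_c(P_p)|.$$

By Lemma 6.1(b), $\sum_c\sigma_c\le D^2+b\cdot5b^3=6D^2$.

An interval of length $\sigma_c$ contains at most $\sigma_c/D+1$ multiples of $D$, and each multiple corresponds to one lamp $(c,a)$. Summing over $c$ gives at most $7D$ lamps. ∎

### 6.2. The Merge Sequence

Number the lamps $(c_1,a_1),\dots,(c_M,a_M)$ in any order. Put $N=\lfloor7D\log M\rfloor+1$. Choose $\xi_1,\dots,\xi_M\in\mathbb F_2^N$ such that

$$\text{no }\xi_j\text{ is a sum of at most }7D\text{ of }\xi_1,\dots,\xi_{j-1}. \tag{6.1}$$

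This includes the empty sum, so $\xi_j\ne0$. A greedy choice works, because each step excludes at most $M^{7D}<2^N$ vectors.

**Construction.**

1. *Graph.* Let $X=(W,F)$ consist of $2^N$ disjoint copies of $H$. Its vertices are $(y,h,x)$ with $x\in\mathbb F_2^N$. *Toggling lamp $i$* means passing from $(y,h,x)$ to $(y,h,x+\xi_i)$.
2. *Partitions.* The classes of $\Pi_j$ are generated by the following toggles. Each lamp $i<j$ may be toggled in both of its layers. If $j\le M$, lamp $j$ may be toggled in its upper layer.
3. *Requests.* Let $C_j$ be the set of arcs on the cycles that Lemma 6.1(a) provides for $\omega_{c_j}$. For each arc $(y,y')\in C_j$, each $h$ with $h_{c_j}=a_jD$, and each unordered pair $\{x,x+\xi_j\}$, put into $R_j$ a unit request between $(y,h,x)$ and $(y,h,x+\xi_j)$.

Thus batch $j$ asks for lamp $j$ to be toggled in its lower layer, at a time when this is possible only in its upper layer.

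### 6.3. Analysis

**LEMMA 6.3.** *This is a flow-feasible merge sequence of load at least $b^3/16$ and size $2^{O(b^2\log b)}$.*

*Proof.* The partitions become coarser with $j$, and condition 2 of Definition 4.1 holds by construction.

*Distance.* Suppose that a walk with fewer than $\Delta$ edges joins the endpoints of a request of $R_j$ in $X/\Pi_j$. Write it as a sequence of edges of $X$ and permitted toggles. Toggles do not change $(y,h)$, so the edges form a walk in $H$.

This walk starts in the lower layer of lamp $j$, and each edge changes $h_{c_j}$ by $\pm1$. It therefore never reaches the upper layer, and toggles only lamps $i<j$. By Lemma 6.2 it toggles at most $7D$ distinct lamps. The vectors of the lamps toggled an odd number of times must sum to $\xi_j$, which contradicts (6.1). So condition 1 holds.

*Routing.* Consider the request given by $(y,y')$, $h$ and $\{x,x+\xi_j\}$. In $B$, follow the chosen cycle through $(y,y')$ for $\Delta$ steps, starting with that arc and going around repeatedly if necessary. Lift this walk to $X$ from each endpoint of the request.

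Every step increases $h_{c_j}$ by 1. The two lifted paths therefore end in the upper layer of lamp $j$, at vertices that differ by a toggle of lamp $j$. These vertices are identified in $X/\Pi_j$, so the two paths together route the request.

No edge of $X$ is used twice by $R_j$. Given a used edge, directed according to $\omega_{c_j}$, the coordinate $h_{c_j}$ of its tail determines its position on its path. Following its cycle backwards then determines the first arc and the starting vertex, and hence the request. So the sequence is flow-feasible.

*Load and size.* We have $|F|=|E(B)|\,(2\Delta)^D\,2^N$, and

$$d(R_j)=|C_j|\,(2\Delta)^{D-1}\,2^{N-1}\ge\frac{|F|}{16\Delta}.$$

The load is therefore at least $M/16$. The size is at most $(M+2)|F|$, and $\log|F|=O(D\log b)$. ∎

*Proof of Theorem 1.3.* Take $b=\lfloor\varepsilon\sqrt{\log k/\log\log k}\rfloor$ for a sufficiently small constant $\varepsilon>0$. By Lemma 6.3 the merge sequence has size at most $\sqrt k$ and load $\Omega\big((\log k/\log\log k)^{3/2}\big)$. Also $\Delta\le\log^2k$. Lemma 4.2 now gives the theorem. ∎

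## 7. Conclusion

For $\log^2n\le k\le n$, the gaps between priority flows and the two notions of sparsity in [1] are now known up to powers of $\log\log k$. Their exact orders remain open. The larger open question is the price of never rerouting. For $k=n$ it lies between $\log^{5/2}n$ and $\log^3n$, up to powers of $\log\log n$.
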